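\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp and convergent lower bounds of the minimum eigenvalue for $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two improvements of the Zhao--Sang bounds for the minimum eigenvalue $\tau(A)$ of a nonsingular $M$-matrix $A$ of order $n$ are proved. First, let the principal submatrices of order $n-1$ be strictly diagonally dominant, as can always be arranged by a diagonal similarity. From the same data we build an increasing sequence that is termwise at least as large as theirs and converges to $\tau(A)$ itself, which theirs in general does not. For strictly diagonally dominant $A$, its relative error is bounded in terms of $n$, the dominance ratio and the index alone. Second, every nonsingular $M$-matrix satisfies $1/\tau(A)\le\alpha_1+r\alpha_2+\dots+r^{n-1}\alpha_n$, where $\alpha_1\ge\dots\ge\alpha_n$ are the diagonal entries of $A^{-1}$ and $r$ is the spectral radius of the Jacobi matrix. For $0<r<1$ this is the best bound linear in the $\alpha_k$, and no bound in terms of $r$ and the $\alpha_k$ improves it by a factor of $2$. Both methods also bound $\rho(B\circ A^{-1})$ for $B\ge0$.

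\smallskip\noindent
\textbf{MSC:} 15A18; 15A42; 15B48\\
\textbf{Keywords:} $M$-matrix; minimum eigenvalue; Hadamard product; spectral radius; error bound
\end{abstract}

\section{Introduction}

Let $n\ge2$, $N=\{1,\dots,n\}$ and $e=[1,\dots,1]^T$. Inequalities between matrices or vectors are entrywise. We write $\rho$ for the spectral radius, $\|\cdot\|_1$ for the maximum absolute column sum, and $\circ$ for the Hadamard product.

The set $M_n$ of nonsingular $M$-matrices consists of the real $n\times n$ matrices with nonpositive off-diagonal entries and nonnegative inverse. The minimum eigenvalue of $A=[a_{ij}]\in M_n$ is $\tau(A)=1/\rho(A^{-1})$. Standard facts on $M$-matrices and nonnegative matrices are taken from \cite{BP,HJ}. With $A^{-1}=[\alpha_{ij}]$, put
\[
G=\diag(a_{ii}),\quad J=I-G^{-1}A,\quad r=\rho(J)<1,\quad D=\diag(\alpha_{ii}),\quad F=[f_{ij}]=A^{-1}D^{-1},
\]
\[
d=\max_{j}\sum_{k\ne j}\frac{|a_{jk}|}{a_{jj}},\qquad q=\max_{i\ne j}\sum_{k\ne i,j}\frac{|a_{jk}|}{a_{jj}}\le d .
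\]
Thus $d<1$ means that $A$ is strictly diagonally dominant, and $q<1$ means that its principal submatrices of order $n-1$ are.

For $i\in N$ and a vector $z=(z_j)_{j\ne i}$, let
\[
(T_iz)_j=\frac{|a_{ji}|+\sum_{k\ne i,j}|a_{jk}|z_k}{a_{jj}},\qquad
h_i(z)=\max_{j\ne i}\frac{|a_{ji}|}{a_{jj}z_j-\sum_{k\ne i,j}|a_{jk}|z_k},\qquad H_iz=h_i(z)z,
\]
where a quotient with zero numerator is read as $0$. Define
\[
p^{(0)}_{\cdot i}=T_iH_ie,\qquad u_{\cdot i}=T_iH_ip^{(0)}_{\cdot i},\qquad p^{(t)}_{\cdot i}=T_i^2H_ip^{(t-1)}_{\cdot i}\quad(t\ge1),
\]
and $P_t=[p^{(t)}_{ji}]$ with $p_{ii}^{(t)}=1$. These are the numbers $u_{ji}$ and $p_{ji}^{(t)}$ of \cite{ZS17}. For $C=[c_{ij}]\ge0$, write $R_i(C)=\sum_{k\ne i}c_{ki}$ and
\[
\beta(C)=\max_{i\ne j}\tfrac12\Big\{c_{ii}+c_{jj}+\big[(c_{ii}-c_{jj})^2+4R_i(C)R_j(C)\big]^{1/2}\Big\},
\]
which is Brauer's upper bound for $\rho(C)$. Most earlier estimates of $\tau(A)$ are values of the decreasing function
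\[
\Psi(w)=\frac{2}{\max\limits_{i\ne j}\big\{\alpha_{ii}+\alpha_{jj}+[(\alpha_{ii}-\alpha_{jj})^2+4\alpha_{ii}\alpha_{jj}w_iw_j]^{1/2}\big\}},\qquad w\ge0 .
\]

Shivakumar \emph{et al.}\ \cite{Shi} estimated $\tau(A)$ through the row sums of $A$ and $A^{-1}$ under weakly chained diagonal dominance. In 2010, Tian and Huang \cite{TH} proved for $A\in M_n$ that
\begin{equation}\label{eTH}
\tau(A)\ge\frac1{[1+(n-1)r]\max_i\alpha_{ii}} .
\end{equation}
In 2013, Li \emph{et al.}\ \cite{LLZ} sharpened this to
\begin{equation}\label{eLLZ}
\tau(A)\ge\Psi(w),\qquad w_i=(n-1)r .
\end{equation}
Wang and Sun \cite{WS15} in 2015, and Zhao and Sang \cite{ZS16} in 2016, obtained $\tau(A)\ge\Psi(w)$ with, respectively,
\begin{equation}\label{eWS}
w_i=(n-1)\max_{j\ne i}u_{ij}\qquad\text{and}\qquad w_i=(n-1)\max_{j\ne i}p^{(t)}_{ij}.
\end{equation}
Related estimates appear in \cite{WS16}. The later papers \cite{ZL,CMS} treat the different quantity $\tau(A\circ A^{-1})$.

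The main theorem of Zhao and Sang \cite{ZS17} states that, for $B\ge0$ and $t\ge1$,
\begin{equation}\label{eZS1}
\rho(B\circ A^{-1})\le\beta\big((B\circ P_t)D\big),
\end{equation}
and therefore
\begin{equation}\label{eZS2}
\tau(A)\ge\Gamma_t:=1/\beta(P_tD)=\Psi(w),\qquad w_i=\sum_{k\ne i}p_{ki}^{(t)} .
\end{equation}
For $d<1$ they also gave a bound $\widetilde\Gamma_t$ that involves only the entries of $A$. Let $\Phi_t=\diag(\phi_i^{(t)})$, where $1/\phi_i^{(t)}=a_{ii}-\sum_{k\ne i}|a_{ik}|p_{ki}^{(t)}$. Then $\widetilde\Gamma_t$ is $1/\beta(P_t\Phi_t)$ with each $|\phi_i^{(t)}-\phi_j^{(t)}|$ replaced by an upper estimate, so
\begin{equation}\label{eZS3}
\widetilde\Gamma_t\le1/\beta(P_t\Phi_t).
\end{equation}
They left the error analysis as an open problem.

Inequalities \eqref{eZS1} and \eqref{eZS2} are stated in \cite{ZS17} for all $A\in M_n$, but a hypothesis is needed (Example \ref{ex1}). We use $q<1$. Any $A\in M_n$ has a vector $v>0$ with $Av>0$, and $V^{-1}AV$, $V=\diag(v_i)$, is then strictly diagonally dominant with the same $\tau(A)$, $\rho(B\circ A^{-1})$, $D$ and $r$. So all of $M_n$ is covered, provided $P_t$ is computed after this scaling.

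This paper improves \eqref{eZS1} and \eqref{eZS2} in two ways.

Theorems \ref{t1}--\ref{t4} give sequences that are termwise at least as good as those of \cite{ZS17} and converge to the exact value. For $d<1$ the sequences for $\tau(A)$ have explicit error bounds. The construction uses classical tools: the Dashnic--Zusmanovich scaling (see \cite{CKV}), Gelfand's formula and repeated squaring. Convergence to $\tau(A)$ is also achieved, for irreducible $A$, by Noda's iteration \cite{Noda}, which solves a new linear system at each step. The contribution here is the termwise comparison, together with error bounds that involve no spectral gap or eigenvector.

Theorems \ref{t5}--\ref{t7} rest on a majorization inequality for $F$. They contain \eqref{eZS1} as an endpoint of a family of bounds. For every $A\in M_n$, they replace $(n-1)r$ in \eqref{eTH} and \eqref{eLLZ} by the best possible constant $r+r^2+\dots+r^{n-1}$.

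\section{Some lemmas}

For $C\ge0$ and $i\ne j$, let $\kappa_{ij}=\sum_{k\ne i}c_{kj}$, and put
\[
\mu(C)=\min_i\max_{j\ne i}\tfrac12\Big\{c_{ii}+\kappa_{ij}+\big[(c_{ii}-\kappa_{ij})^2+4c_{ij}R_i(C)\big]^{1/2}\Big\}.
\]
This is the Dashnic--Zusmanovich bound for $\rho(C)$. Parts (a) and (b) below are essentially known \cite{CKV}; we include the short proofs.

\begin{lem}\label{l1}
Let $C\ge0$.
\begin{enumerate}
\item[(a)] $\mu(C)=\inf\|XCX^{-1}\|_1$, taken over the positive diagonal matrices $X$ that differ from $I$ in at most one entry. Hence $\mu$ is nondecreasing in the entries of $C$, and $\mu(C^2)\le\mu(C)^2$.
\item[(b)] $\rho(C)\le\mu(C)\le\beta(C)\le\|C\|_1$.
\item[(c)] If $n\ge3$, $C>0$ and the column sums of $C$ are not all equal, then $\mu(C^2)<\beta(C)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $X$ have the entry $s>0$ in position $i$. The column sums of $XCX^{-1}$ are $c_{ii}+R_i(C)/s$ and $\kappa_{ij}+sc_{ij}$ for $j\ne i$. Some $s$ makes all of them less than $\lambda$ if and only if, for every $j\ne i$,
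\[
\lambda>c_{ii},\qquad\lambda>\kappa_{ij},\qquad(\lambda-c_{ii})(\lambda-\kappa_{ij})>c_{ij}R_i(C).
\]
These conditions say that $\lambda$ exceeds the $(i,j)$ term in the definition of $\mu(C)$.

(b) The first inequality follows from (a), and the last from $\|C\|_1-c_{jj}\ge R_j(C)$. For the middle one, take $\lambda\ge\beta(C)$ with $\lambda>\max_jc_{jj}$, and set $y_j=R_j(C)/(\lambda-c_{jj})$. Then $y_jy_k\le1$ for $j\ne k$. Choose $i$ with $y_i$ maximal, and let $s=\max\{1,y_i\}$. Then $sy_j\le1$ for $j\ne i$, so
\begin{equation}\label{ecol}
c_{ii}+R_i(C)/s\le\lambda,\qquad\kappa_{ij}+sc_{ij}\le c_{jj}+sR_j(C)\le\lambda\quad(j\ne i).
\end{equation}
By (a), $\mu(C)\le\lambda$. Let $\lambda$ decrease to $\beta(C)$.

(c) Here $\lambda=\beta(C)>\max_jc_{jj}$. With $x=Xe$, \eqref{ecol} says $x^TC\le\lambda x^T$. Some component is strict. If $s=1$, this is because the column sums differ. If $s>1$, it is because $c_{kj}>0$ for some $k\notin\{i,j\}$. Multiplying by $C>0$ gives $x^TC^2<\lambda x^TC\le\lambda^2x^T$, and (a) applies.
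\end{proof}

The next lemma adds a rate of convergence to the monotonicity of $P_t$ found in \cite{ZS16}.

\begin{lem}\label{l2}
Let $A\in M_n$ with $q<1$, and let $h=\max_ih_i(e)$. For $t\ge1$, the off-diagonal entries of $AP_t$ are nonnegative, $p^{(t)}_{ji}\le u_{ji}\le h$ for $j\ne i$, and
\[
F\le P_{t+1}\le P_t\le F+hq^{2t+1}ee^T .
\]
If $d<1$, then $h\le d$.
\end{lem}

\begin{proof}
Fix $i$. Write $T_iz=b+Lz$, where $b\ge0$, $L\ge0$ and $Le\le qe$. The vector $f=(f_{ji})_{j\ne i}$ satisfies $T_if=f$, because $AF$ is diagonal.

Call $z\ge0$ admissible if $T_iz\le z$. Such a $z$ satisfies $(I-L)(z-f)\ge0$, so $z\ge f$. Also $T_iz$ is admissible. Since $z-Lz\ge b$, we have $0\le h_i(z)\le1$ and $h_i(z)(z-Lz)\ge b$. Thus $H_iz$ is admissible and $H_iz\le z$. Likewise $H_ie$ is admissible, since $e-Le>0$.

Hence the vectors produced from $H_ie$ by the recursion are admissible and decrease. Admissibility of $p^{(t)}_{\cdot i}$ means that $(AP_t)_{ji}\ge0$ for $j\ne i$. Moreover,
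\[
p^{(t)}_{\cdot i}-f\le T_i^{2t+1}H_ie-f=L^{2t+1}(H_ie-f)\le hq^{2t+1}e .
\]
If $d<1$, then $b_j+(Le)_j\le d$, so $b_j/(1-(Le)_j)\le b_j/(1-d+b_j)\le d$.
\end{proof}

The following majorization inequality is the basis of Theorems \ref{t5}--\ref{t7}. It is a discounted form of the fact that a Markov chain needs at least $k$ steps to visit $k$ new states. That fact also lies behind the optimality of Hamiltonian cycles for mean hitting times \cite{LE,BM}.

\begin{lem}\label{l3}
Let $A\in M_n$ and $r<s<1$. There is a vector $v>0$ such that, for all $i\in N$ and $y\ge0$,
\[
\sum_{j\ne i}\frac{\alpha_{ij}v_j}{\alpha_{jj}v_i}\,y_j\le\sum_{k=1}^{n-1}s^ky_{[k]},
\]
where $y_{[1]}\ge\dots\ge y_{[n-1]}$ are the numbers $y_j$, $j\ne i$.
\end{lem}

\begin{proof}
Take $v=(sI-J)^{-1}e>0$, so that $Jv\le sv$. Replacing $A$ by $V^{-1}AV$, we may assume $v=e$ and $Je\le se$. We claim that
\begin{equation}\label{emaj}
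\sum_{j\in S}f_{ij}\le s+s^2+\dots+s^{|S|}\qquad(S\subseteq N,\ i\notin S).
\end{equation}
Use induction on $|S|$, the empty set being trivial. Let $z_k=\sum_{j\in S}f_{kj}$ and $\zeta=\max_kz_k\ge1$. For $k\notin S$ we have $(Az)_k=0$, so $z_k=(Jz)_k\le s\zeta<\zeta$. The maximum is therefore attained at some $l\in S$. By induction,
\[
\zeta=1+\sum_{j\in S\setminus\{l\}}f_{lj}\le1+s+\dots+s^{|S|-1}.
\]
Now $z_i\le s\zeta$ gives \eqref{emaj}.

Let $S_k$ be a set of indices carrying $y_{[1]},\dots,y_{[k]}$, chosen so that the $S_k$ are nested, and put $y_{[n]}=0$. Then
\[
\sum_{j\ne i}f_{ij}y_j=\sum_{k=1}^{n-1}(y_{[k]}-y_{[k+1]})\sum_{j\in S_k}f_{ij}\le\sum_{k=1}^{n-1}s^ky_{[k]}.\qedhere
\]
\end{proof}

\begin{lem}\label{l4}
If $A\in M_n$ and $0\le z<\tau=\tau(A)$, then $(A-zI)^{-1}\le(1-z/\tau)^{-n}A^{-1}$.
\end{lem}

\begin{proof}
We have $A-zI\in M_n$. Its inverse $Y=[y_{ij}]$ satisfies $y_{kk}\le\rho(Y)=1/(\tau-z)$ and the path product inequality $y_{ik}y_{kj}\le y_{kk}y_{ij}$ \cite{Wil}. Indeed, the vector $x=(y_{kk}y_{ij}-y_{ik}y_{kj})_{i\in N}$ has $x_k=0$ and $((A-zI)x)_l\ge0$ for $l\ne k$. Principal submatrices of $A-zI$ have nonnegative inverses, so $x\ge0$. Summing over $k$ gives
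\[
\frac{dY}{dz}=Y^2\le\frac{n}{\tau-z}\,Y .
\]
Hence every entry of $(\tau-z)^nY$ is nonincreasing in $z$.
\end{proof}

\begin{lem}\label{l5}
Let $A\in M_n$ with $d<1$, and let $A^{-1}\le U\le A^{-1}+\varepsilon ee^TD$ with $\varepsilon\ge0$. For $t\ge1$ and $m=2^t$,
\[
\frac{\mu(U^m)^{-1/m}}{\tau(A)}\ge1-\frac32\varepsilon^{1/n}-\frac{n(t+1)}{2^t}.
\]
\end{lem}

\begin{proof}
Write $\tau=\tau(A)$ and $\delta=\max\{(n\varepsilon)^{1/n},n/m\}$. Since $n^{1/n}<3/2$, it suffices to prove the lower bound $1-\delta-nt/m$. We may assume $\delta<1$.

Put $z=(1-\delta)\tau$ and $x=(A-zI)^{-1}Ae=e+z(A-zI)^{-1}e$. Since $Ae\ge0$, Lemma \ref{l4} gives $e\le x\le\delta^{-n}e$. Also $A^{-1}x=(x-e)/z$. From $\alpha_{ii}\le1/\tau$ we obtain $\varepsilon e^TDx\le n\varepsilon\delta^{-n}/\tau\le1/z$. Therefore $Ux\le x/z$, and
\[
\mu(U^m)\le\|U^m\|_1\le e^TU^mx\le n\delta^{-n}z^{-m}\le m^nz^{-m}.
\]
Thus $\mu(U^m)^{-1/m}/\tau\ge(1-\delta)m^{-n/m}\ge1-\delta-n(\ln m)/m$, and $\ln m\le t$.
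\end{proof}

\section{Main results}

We start with the Hadamard product.

\begin{thm}\label{t1}
Let $A\in M_n$ with $q<1$, and let $B\ge0$. For $t\ge1$ put $C_t=(B\circ P_t)D$, $C_t'=(B\circ P_t)^TD$ and
\[
\Theta_t=\min\big\{\mu(C_t^{\,m}),\ \mu(C_t'^{\,m})\big\}^{1/m},\qquad m=2^t .
\]
Then
\[
\rho(B\circ A^{-1})\le\Theta_{t+1}\le\Theta_t\le\min\{\beta(C_t),\beta(C_t')\},\qquad\lim_{t\to\infty}\Theta_t=\rho(B\circ A^{-1}).
\]
If $B\circ A^{-1}$ is irreducible, then $\Theta_t-\rho(B\circ A^{-1})=O(q^{2t}+2^{-t})$.
\end{thm}

\begin{proof}
Let $C=B\circ A^{-1}=(B\circ F)D$. By Lemma \ref{l2}, $C_t$ decreases to $C$ and $C_t'$ decreases to $D^{-1}C^TD$. Lemma \ref{l1} gives
\[
\rho(C)^{2m}\le\mu(C_{t+1}^{\,2m})\le\mu(C_t^{\,2m})\le\mu(C_t^{\,m})^2\le\mu(C_t)^{2m}\le\beta(C_t)^{2m},
\]
and the same chain holds for $C_t'$. This proves the inequalities.

For fixed $l$ and $t\ge l$ we have $\Theta_t\le\|C_l^{\,m}\|_1^{1/m}$. Gelfand's formula gives $\lim_t\Theta_t\le\rho(C_l)$, and $\rho(C_l)\to\rho(C)$ as $l\to\infty$.

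If $C$ is irreducible, take a Perron vector $x\ge e$. By Lemma \ref{l2}, $C_tx\le(\rho(C)+cq^{2t})x$ with $c$ independent of $t$. Hence
\[
\Theta_t\le(e^TC_t^{\,m}x)^{1/m}\le(e^Tx)^{1/m}\big(\rho(C)+cq^{2t}\big).\qedhere
\]
\end{proof}

\begin{rmk}
The number $\beta(C_t)$ is the bound \eqref{eZS1}. The new bound uses the same data $B$, $D$, $P_t$, and needs $2t$ further matrix squarings. For dense matrices this costs $O(tn^3)$ operations, as does the computation of $P_t$.
\end{rmk}

\begin{thm}\label{t2}
Let $A\in M_n$ with $q<1$, and put
\[
\Lambda_t=\min\big\{\mu((P_tD)^m),\ \mu((P_t^TD)^m)\big\}^{-1/m},\qquad m=2^t,\ t\ge1 .
\]
\begin{enumerate}
\item[(a)] $\{\Lambda_t\}$ is nondecreasing and converges to $\tau(A)$. Each $\Lambda_t$ is at least $\Gamma_t$ and at least both bounds given by \eqref{eWS}.
\item[(b)] Let $n\ge3$ and let $A$ be irreducible. Then $\Lambda_t>\Gamma_t$ unless the column sums of $P_tD$ are all equal. Moreover, $\Gamma_t\to\tau(A)$ if and only if the column sums of $A$ are all equal.
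\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $B=ee^T$ in Theorem \ref{t1}. We have $1/\beta(P_t^TD)=\Psi(w)$ with $w_i=\sum_{j\ne i}p_{ij}^{(t)}$. By Lemma \ref{l2}, this $w_i$ is at most both numbers in \eqref{eWS}.

(b) Here $P_tD\ge A^{-1}>0$. The first assertion follows from Lemma \ref{l1}(c), since $1/\Lambda_t\le\mu((P_tD)^2)^{1/2}$.

By Lemma \ref{l2}, $\Gamma_t\to1/\beta(A^{-1})$. The column sums of $A$ are all equal exactly when those of $A^{-1}$ are. In that case $\rho(A^{-1})=\|A^{-1}\|_1$, so $\beta(A^{-1})=\rho(A^{-1})$ by Lemma \ref{l1}(b). Otherwise $\rho(A^{-1})^2\le\mu(A^{-2})<\beta(A^{-1})^2$ by Lemma \ref{l1}(c).
\end{proof}

\begin{thm}\label{t3}
If $A\in M_n$ is strictly diagonally dominant, then for $t\ge1$,
\[
0\le1-\frac{\Lambda_t}{\tau(A)}\le\frac32\,d^{(2t+2)/n}+\frac{n(t+1)}{2^t}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{l2}, $A^{-1}\le P_tD\le A^{-1}+d^{2t+2}ee^TD$. Apply Lemma \ref{l5} with $U=P_tD$.
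\end{proof}

The next sequence needs no entry of $A^{-1}$, and the first term of its error bound decays doubly exponentially.

\begin{thm}\label{t4}
Let $A\in M_n$ be strictly diagonally dominant. For $t\ge1$ and $m=2^t$, put
\[
U_t=(I+J)(I+J^2)(I+J^4)\cdots(I+J^{m/2})\,G^{-1}+J^mP_t\Phi_t,\qquad\widetilde\Lambda_t=\mu(U_t^m)^{-1/m}.
\]
Then $\widetilde\Gamma_t\le\widetilde\Lambda_t\le\widetilde\Lambda_{t+1}\le\tau(A)$, and
\[
1-\frac{\widetilde\Lambda_t}{\tau(A)}\le\frac32\Big(\frac{d^{\,2^t}}{1-d^2}\Big)^{1/n}+\frac{n(t+1)}{2^t}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{l2}, $\phi_i^{(t)}$ is nonincreasing in $t$, and
\[
0<\phi_i^{(t)}\le\frac1{a_{ii}(1-d^2)}\le\frac{\alpha_{ii}}{1-d^2}.
\]
The matrix $AP_t\Phi_t$ has unit diagonal and nonnegative off-diagonal entries. So $E_t=P_t\Phi_t-A^{-1}$ satisfies $AE_t\ge0$, which gives $E_t\ge0$ and $JE_t\le E_t$. Also $E_{t+1}\le E_t$.

The first summand of $U_t$ equals $\sum_{k<m}J^kG^{-1}=(I-J^m)A^{-1}$. Hence $U_t=A^{-1}+J^mE_t$, and
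\[
A^{-1}\le U_{t+1}\le U_t\le P_t\Phi_t .
\]
The chain of inequalities in the proof of Theorem \ref{t1}, together with \eqref{eZS3}, gives the first assertion. Finally, $E_t\le ee^TD/(1-d^2)$ and $J^me\le d^me$. So Lemma \ref{l5} applies with $\varepsilon=d^m/(1-d^2)$.
\end{proof}

\begin{rmk}
By Theorem \ref{t4}, a relative error $\eta\in(0,1)$ is reached at an index $t=O\big(\log\frac{n}{\eta(1-d)}\big)$, for every strictly diagonally dominant $A\in M_n$. By Theorem \ref{t2}(b), no error bound tending to zero can hold for $\Gamma_t$ when $n\ge3$.
\end{rmk}

We now use Lemma \ref{l3}. For $B\ge0$, let $b_{[1]i}\ge\dots\ge b_{[n-1]i}$ be the off-diagonal entries of column $i$. We adopt the convention $0^0=1$.

\begin{thm}\label{t5}
Let $A\in M_n$, $B\ge0$, $t\ge1$ and $0\le\theta\le1$. If $\theta>0$, assume $q<1$. Put
\[
w_i=\Big(\sum_{k\ne i}b_{ki}p_{ki}^{(t)}\Big)^{\theta}\Big(\sum_{k=1}^{n-1}r^kb_{[k]i}\Big)^{1-\theta},
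\]
the first factor being omitted when $\theta=0$. Then
\[
\rho(B\circ A^{-1})\le\max_{i\ne j}\tfrac12\Big\{b_{ii}\alpha_{ii}+b_{jj}\alpha_{jj}+\big[(b_{ii}\alpha_{ii}-b_{jj}\alpha_{jj})^2+4\alpha_{ii}\alpha_{jj}w_iw_j\big]^{1/2}\Big\}.
\]
\end{thm}

\begin{proof}
Let $C=B\circ A^{-1}$ and $r<s<1$. The Jacobi matrix of $A^T$ is $G^{-1}J^TG$, which also has spectral radius $r$. Let $v$ be given by Lemma \ref{l3} for $A^T$, and put $x_k=v_k/\alpha_{kk}$. Then
\[
\sum_{k\ne i}c_{ki}\frac{x_k}{x_i}=\alpha_{ii}\sum_{k\ne i}\frac{\alpha_{ki}v_k}{\alpha_{kk}v_i}\,b_{ki}\le\alpha_{ii}\sum_{k=1}^{n-1}s^kb_{[k]i}.
\]
If $q<1$, Lemma \ref{l2} also gives $R_i(C)\le\alpha_{ii}\sum_{k\ne i}b_{ki}p_{ki}^{(t)}$. For $X=\diag(x_k^{1-\theta})$, H\"older's inequality yields
\[
R_i(XCX^{-1})\le R_i(C)^\theta\Big(\sum_{k\ne i}c_{ki}\frac{x_k}{x_i}\Big)^{1-\theta}.
\]
Insert these estimates into $\rho(C)\le\beta(XCX^{-1})$, and let $s$ decrease to $r$.
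\end{proof}

The case $\theta=1$ is \eqref{eZS1}. For $\theta=0$ and $B=ee^T$ more can be said. Let $\alpha_1\ge\dots\ge\alpha_n$ be the diagonal entries of $A^{-1}$ in decreasing order, and put
\[
g_l=1+r+\dots+r^{l-1},\qquad\Sigma=\alpha_1+r\alpha_2+\dots+r^{n-1}\alpha_n .
\]

\begin{thm}\label{t6}
Let $A\in M_n$. If $r>0$, the equation
\begin{equation}\label{esec}
\frac{\lambda}{\alpha_1}=\sum_{k=1}^nr^{k-1}\prod_{l=1}^{k-1}\frac{\lambda/\alpha_l-1+r^l}{\lambda/\alpha_{l+1}-1+r^l}
\end{equation}
has exactly one root $\lambda_*>\alpha_1$. If $r=0$, put $\lambda_*=\alpha_1$. Then
\[
\tau(A)\ge\frac1{\lambda_*}\ge\frac1\Sigma\ge\frac1{g_n\alpha_1}\ge\frac{\tau(A)}{g_n}\ge(1-r)\tau(A),
\]
and $1/\lambda_*\ge\Psi(w)$ with $w_i=r+r^2+\dots+r^{n-1}$.
\end{thm}

\begin{proof}
After a permutation similarity, $\alpha_{ii}=\alpha_i$. For $0\le s<1$, let $K(s)$ have diagonal entries $1$, and $(i,j)$ entry $s^j$ for $j<i$ and $s^{j-1}$ for $j>i$. For every vector $y$,
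\begin{equation}\label{eK}
(K(s)y)_1=\sum_{k=1}^ns^{k-1}y_k,\qquad(K(s)y)_i-(K(s)y)_{i+1}=(1-s^i)(y_i-y_{i+1}).
\end{equation}

Let $s>0$, and consider \eqref{esec} with $s$ in place of $r$. For $\lambda\ge\alpha_1$, let $y_k$ be the product in its $k$th term. Then $1=y_1\ge\dots\ge y_n>0$. The right side exceeds the left at $\lambda=\alpha_1$ and is at most $n$, so a root $\lambda>\alpha_1$ exists. For any such root,
\[
\frac{\lambda y_1}{\alpha_1}=\sum_{k=1}^ns^{k-1}y_k,\qquad\frac{\lambda y_i}{\alpha_i}-\frac{\lambda y_{i+1}}{\alpha_{i+1}}=(1-s^i)(y_i-y_{i+1}).
\]
Comparison with \eqref{eK} shows that $DK(s)y=\lambda y$. As $y>0$, we get $\lambda=\rho(DK(s))$, so the root is unique. In particular $\lambda_*=\rho(DK(r))$, and this also holds for $r=0$.

Now let $r<s<1$, take $v$ from Lemma \ref{l3}, and put $\widehat F=V^{-1}FV$. Because the vector $y$ above is nonincreasing, that lemma gives $\widehat Fy\le K(s)y$. So $D\widehat Fy\le\rho(DK(s))y$. Since $D\widehat F$ is similar to $A^{-1}$, it follows that $\rho(A^{-1})\le\rho(DK(s))$. Letting $s$ decrease to $r$ gives $\rho(A^{-1})\le\lambda_*$.

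By \eqref{eK} with $y=De$, the largest row sum of $K(r)D$ is the first one, which equals $\Sigma$. Thus $\lambda_*\le\Sigma\le g_n\alpha_1$. The rest of the chain follows from $\alpha_1\le\rho(A^{-1})$ and $g_n\le1/(1-r)$. Finally, the off-diagonal entries in each row of $K(r)$ sum to $r+\dots+r^{n-1}$. Hence $\lambda_*=\rho(K(r)^TD)\le\beta(K(r)^TD)=1/\Psi(w)$.
\end{proof}

\begin{rmk}
Theorem \ref{t6} uses the same data as \eqref{eTH} and \eqref{eLLZ}. It is strictly better than both whenever $n\ge3$ and $r>0$. The right side of \eqref{esec} can be evaluated in $O(n)$ operations.
\end{rmk}

The last theorem shows how little room for improvement remains with these data.

\begin{thm}\label{t7}
Fix $0<r<1$ and $\alpha_1\ge\dots\ge\alpha_n>0$. Let $\rho^*$ be the supremum of $1/\tau(A)$ over all $A\in M_n$ with $\rho(J)=r$ whose inverse has diagonal entries $\alpha_1,\dots,\alpha_n$.
\begin{enumerate}
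\item[(a)] $\rho^*\le\lambda_*\le\Sigma\le(1+r-r^n)\rho^*$. If all $\alpha_k$ are equal, then $\rho^*=\Sigma=g_n\alpha_1$, and the supremum is attained.
\item[(b)] Let $c_1,\dots,c_n$ be constants such that every $A\in M_n$ with $\rho(J)=r$ satisfies $1/\tau(A)\le\sum_kc_k\alpha_k(A)$, where $\alpha_k(A)$ is the $k$th largest diagonal entry of $A^{-1}$. Then $\sum_kc_k\alpha_k\ge\Sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\sigma_l=\alpha_1+\dots+\alpha_l$. For $2\le l\le n$, let $Z_l$ be the permutation matrix with $(Z_lx)_i=x_{i+1}$, indices taken modulo $l$. Define
\[
A_l=\frac1{1-r^l}\diag(\alpha_1^{-1},\dots,\alpha_l^{-1})(I-rZ_l),\qquad A=A_l\oplus\diag(\alpha_{l+1}^{-1},\dots,\alpha_n^{-1}).
\]
Then $J=rZ_l\oplus0$. Since $(I-rZ_l)^{-1}$ has diagonal entries $1/(1-r^l)$, the matrix $A$ has the prescribed data. A positive eigenvector $x$ of $A_l$ satisfies
\[
1-\tau(A_l)(1-r^l)\alpha_i=rx_{i+1}/x_i .
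\]
Sum over $i$ and use the arithmetic--geometric mean inequality. This gives $l-\tau(A_l)(1-r^l)\sigma_l\ge rl$. As $\tau(A)\le\tau(A_l)$, we obtain
\begin{equation}\label{elow}
\frac1{\tau(A)}\ge\frac{g_l\sigma_l}{l},\qquad\text{and so}\qquad\rho^*\ge\frac{g_l\sigma_l}{l}.
\end{equation}
The last inequality also holds for $l=1$, since $\rho(A^{-1})\ge\alpha_1$.

(a) The first two inequalities are contained in Theorem \ref{t6}. For equal $\alpha_k$, take $l=n$ in \eqref{elow}. For the third inequality, note that
\[
r^{l-1}\big(1+(l-1)(1-r)\big)\le\big(r(2-r)\big)^{l-1}\le1,
\]
which rearranges to $l/g_l\le1+(l-1)(1-r)$. Put $\omega_l=r^{l-1}-r^l$ for $l<n$, and $\omega_n=r^{n-1}$. Then $\sum_l\omega_l=1$, $\sum_ll\omega_l=g_n$ and $\Sigma=\sum_l\omega_l\sigma_l$. By \eqref{elow},
\[
\Sigma\le\rho^*\sum_l\omega_l\big(1+(l-1)(1-r)\big)=\rho^*\big(1+(g_n-1)(1-r)\big)=(1+r-r^n)\rho^* .
\]

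(b) Apply \eqref{elow} to the diagonal consisting of $l$ entries $1$ and $n-l$ entries $\eta$, and let $\eta$ decrease to $0$. This gives $c_1+\dots+c_l\ge g_l$ for each $l$. With $\alpha_{n+1}=0$,
\[
\sum_kc_k\alpha_k=\sum_l(\alpha_l-\alpha_{l+1})(c_1+\dots+c_l)\ge\sum_l(\alpha_l-\alpha_{l+1})g_l=\Sigma .\qedhere
\]
\end{proof}

\section{Numerical examples}

The first example shows that \eqref{eZS2} needs a hypothesis. The other two compare the bounds. Decimals are rounded to four places.

\begin{example}\label{ex1}
Let
\[
A=\begin{bmatrix}4&-1&-2\\-4&46&-80\\0&-20&42\end{bmatrix}.
\]
The vector $x=[2,2,1]^T$ satisfies $Ax=2x$, so $A\in M_3$ and $\tau(A)=2$. Here $q>1$, although no denominator in the recursion for $P_1$ vanishes. One finds
\[
D=\frac1{1000}\diag(332,168,180),\qquad
P_1=\begin{bmatrix}1&41/84&1847/1932\\1766/11109&1&881/483\\20/483&10/21&1\end{bmatrix}.
\]
Hence $\Gamma_1=2.1797>\tau(A)$. The proof in \cite{ZS17} passes to a diagonally similar matrix, and this changes $P_t$.
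\end{example}

\begin{example}\label{ex2}
Let $n\ge3$ and $A=I-J$, where $J$ has the entry $1/2$ in positions $(1,2)$ and $(j,1)$ for $j\ge2$, and zeros elsewhere. Then $Ae=e/2$, so $\tau(A)=r=d=1/2$. We have $D=\diag(4/3,4/3,1,\dots,1)$ and $P_t=F$. Also $R_1(A^{-1})=2(n-1)/3$, $R_2(A^{-1})=n/3$, and $R_j(A^{-1})=0$ for $j\ge3$. Thus, for every $t$,
\[
\Gamma_t=\frac3{4+\sqrt{2n(n-1)}},
\]
which tends to $0$ as $n\to\infty$. In contrast, $1/\Sigma>2/5$ for every $n$. The row sums of $DF$ are at most $2$, so $\Lambda_t=1/2=\tau(A)$ for every $t$. For $n=100$, the bounds \eqref{eTH}--\eqref{eWS} all equal $0.0149$, and $\Gamma_t=0.0207$.
\end{example}

\begin{example}\label{ex3}
Let $n=100$ and $A=I-\frac12Z_{100}$, so that $\tau(A)=r=1/2$. If $j$ lies $k$ steps before $i$ on the cycle, then $p_{ji}^{(t)}=2^{-\min\{k,2t+2\}}$. For $t\le48$, the column sums of $P_t$ equal $\pi_t=2+(96-2t)4^{-t-1}$. All the matrices involved are circulant, and so
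\[
\Gamma_t=\Lambda_t=\frac{1-2^{-100}}{\pi_t},\qquad\frac1{\widetilde\Lambda_t}=2+2^{-2^t}\Big(\frac{\pi_t}{1-2^{-2t-3}}-2\Big).
\]
The values are listed in Table \ref{tab}.
\end{example}

\begin{table}[ht]
\centering
\caption{Lower bounds for $\tau(A)=0.5$ in Example \ref{ex3}}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
Method&$t=1$&$t=2$&$t=3$\\\hline
Bounds \eqref{eTH}--\eqref{eWS}&0.0198&0.0198&0.0198\\
$\Gamma_t$ of \cite{ZS17}, and $\Lambda_t$&0.1270&0.2909&0.4252\\
$\widetilde\Lambda_t$ (Theorem \ref{t4})&0.2831&0.4781&0.4997\\
$1/\Sigma$ (Theorem \ref{t6}; exact, no iteration)&0.5&0.5&0.5\\\hline
\end{tabular}
\end{table}

\begin{rmk}
Example \ref{ex2} shows that both new methods can exceed the limit of $\Gamma_t$ by a factor of order $n$. Example \ref{ex3} shows that $\Lambda_t$ does not always dominate $1/\lambda_*$. For $A\in M_n$ with $q<1$, the bound $\max\{\Lambda_t,1/\lambda_*\}$ is at least each of \eqref{eTH}--\eqref{eWS} and \eqref{eZS2}. It is never below $(1-r)\tau(A)$, and it converges to $\tau(A)$.
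\end{rmk}

\section{Further work}

For unequal $\alpha_k$, Theorem \ref{t7} determines $\rho^*$ only up to the factor $1+r-r^n$. Its exact value and the extremal matrices remain to be found. We also do not know whether the exponent $1/n$ in Theorem \ref{t3} can be improved.

\end{document}
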